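\documentclass[11pt]{article}

\usepackage{mathtools,amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks]{hyperref}
\usepackage[margin=1.2in]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\half}{{1/2}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Rank}{Rank}
\DeclareMathOperator{\Log}{Log}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}

\begin{document}
\title{Matrix Rearrangement Inequalities without Monotonicity\\ and Their Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $s\mapsto sf'(s)$ is monotone, the maximum of $\Tr f(B^\half AB^\half)$ over positive definite matrices with prescribed eigenvalues is attained by a commuting pair. We determine how far from commuting an optimal pair must be without this assumption. Under a mild regularity condition, we give a formula for the least $d$ such that, in every dimension, some optimal pair splits into blocks of size at most $d$. Whenever $d$ is finite, we obtain a sharp rearrangement inequality. We also characterize the continuous functions for which permutations give one-sided or two-sided bounds. The results are applied to resolvent powers, Schatten quasi-norms and log-determinant divergences.
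\end{abstract}

\section{Introduction}

According to the Hardy-Littlewood-P\'olya rearrangement inequality~\cite{HLP}, the sum $\sum_i u_iv_{\pi(i)}$ is largest when the permutation $\pi$ orders the vectors $u,v\in\RR^n$ alike and smallest when it orders them oppositely. Yue found the following matrix version, in which $\lambda_i(\cdot)$ is the $i$-th largest eigenvalue.

\begin{thm}[{Yue~\cite[Theorem 3]{Yue}}]\label{thm:Yue}
Suppose that $f:\RR_{++}\to\RR$ is differentiable and that $s\mapsto sf'(s)$ is non-decreasing. Then all positive definite $A,B\in\RR^{n\times n}$ satisfy
\[
\sum_{i=1}^n f\big(\lambda_i(A)\lambda_{n-i+1}(B)\big)\le \Tr f(B^\half AB^\half)\le\sum_{i=1}^n f\big(\lambda_i(A)\lambda_i(B)\big).
\]
\end{thm}

The proof in~\cite{Yue} studies the problem
\begin{equation}\label{opt}
\max_{U\in\OO_n}\ \Tr f\big(B^\half UAU^\top B^\half\big)
\end{equation}
over orthogonal matrices, together with the corresponding minimum. The monotonicity of $sf'(s)$ is used there to force $UAU^\top$ and $B$ to commute at an optimum.

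For vectors, dropping monotonicity only means that the best permutation has to be found by solving an assignment problem. For matrices, every permutation may fail to be optimal. For example, take $\lambda(A)=(1,\frac19)$, $\lambda(B)=(2,1)$ and $f(s)=(1+s)^{-2}$. The two commuting arrangements give $0.9194\ldots$ and $0.9211\ldots$. However, a suitable rotation produces the eigenvalues $(\frac43,\frac16)$, see Lemma~\ref{lem:two}, and these give the smaller value $\frac{45}{49}=0.9183\ldots$. We therefore ask: \emph{for a given $f$, how non-commutative does an optimal pair have to be?}

A pair of symmetric matrices is \emph{irreducible} if it has no non-trivial common invariant subspace. Every pair is an orthogonal direct sum of irreducible pairs, and it commutes exactly when these blocks have size one. We define the \emph{commutation index} $\kappa(f)$ to be the least integer $d\ge1$ with the following property: for every $n$ and all positive definite $A,B\in\RR^{n\times n}$, problem~\eqref{opt} has a maximizer $U$ such that $(UAU^\top,B)$ is an orthogonal direct sum of blocks of size at most $d$. If there is no such $d$, we set $\kappa(f)=\infty$. Minimization is governed by $\kappa(-f)$.

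Throughout the paper we write
\[
\varphi(x)=f(e^x),\qquad\text{so that}\qquad \varphi'(\log s)=sf'(s).
\]
We call $f$ \emph{regular} if it is twice continuously differentiable and $\varphi''$ has at most countably many zeros. All real-analytic functions are regular, apart from $a+b\log s$, for which the objective in~\eqref{opt} is constant. For regular $f$, let
\begin{equation}\label{def:rho}
\rho(f)=\sup\left\{\frac{|\varphi''(y)|}{\max\{\varphi''(x),0\}}\ :\ x\ne y,\ \ \varphi'(x)=\varphi'(y),\ \ \varphi''(y)<0\right\},
\end{equation}
where $\sup\emptyset=0$ and a fraction with zero denominator equals $\infty$. Our main result computes the index.

\begin{thm}\label{thm:index}
For every regular function $f$,
\[
\kappa(f)=\max\{1,\lceil\rho(f)\rceil\}.
\]
Moreover, for each integer $d$ with $1\le d<\kappa(f)$, there are positive definite matrices $A,B$ of size $d+1$ such that $(UAU^\top,B)$ is irreducible for every maximizer $U$ of~\eqref{opt}.
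\end{thm}

If $sf'(s)$ is monotone, the set in~\eqref{def:rho} is empty and we recover the commutation behind Theorem~\ref{thm:Yue}. Every other value of the index also occurs. For instance, minimizing $\Tr(I_n+AB)^{-p}$ requires blocks of size $\lceil p\rceil$ and never larger ones, however large $n$ is (Corollary~\ref{coro:resolvent}).

The optimal blocks are simple enough to yield an explicit inequality. Two vectors $u,v\in\RR^k$ \emph{interlace} if, after sorting both in descending order and possibly exchanging their roles, $u_1\ge v_1\ge u_2\ge\dots\ge u_k\ge v_k$. For $a,b\in\RR^k_{++}$, put
\[
M_f(a,b)=\max\Big\{(k-1)f(r)+f\Big(r^{1-k}\prod_{i=1}^k a_ib_i\Big)\ :\ r>0,\ \ a\text{ and }\Big(\frac r{b_1},\dots,\frac r{b_k}\Big)\text{ interlace}\Big\},
\]
with $\max\emptyset=-\infty$. For $k=1$ this is $f(ab)$. For $k\ge2$, the variable $r$ ranges over at most two compact intervals.

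\begin{thm}\label{thm:sharp}
Let $f$ be regular, and suppose that $\varphi'$ is injective on $\{\varphi''<0\}$, which is always the case when $\kappa(f)<\infty$. Then all positive definite $A,B\in\RR^{n\times n}$ satisfy
\begin{equation}\label{ineq:sharp}
\Tr f(B^\half AB^\half)\le\max\ \sum_{\ell}M_f\big((\lambda_i(A))_{i\in I_\ell},\,(\lambda_j(B))_{j\in J_\ell}\big),
\end{equation}
where the maximum is over all pairs of partitions $(I_\ell)$, $(J_\ell)$ of $\{1,\dots,n\}$ with $|I_\ell|=|J_\ell|\le\kappa(f)$. The right-hand side equals the optimal value of~\eqref{opt}.
\end{thm}

The case $\kappa(f)=1$, in which only permutations appear, can be settled without any smoothness. Recall that $\psi$ is \emph{quasi-convex} if $\psi(t)\le\max\{\psi(t_1),\psi(t_2)\}$ whenever $t_1\le t\le t_2$.

\begin{thm}\label{thm:one}
For a continuous function $f:\RR_{++}\to\RR$, the following are equivalent.
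\begin{enumerate}[label=\textup{(\alph*)}]
\item For every $n$ and all positive definite $A,B\in\RR^{n\times n}$,
\begin{equation}\label{ineq:perm}
\Tr f(B^\half AB^\half)\le\max_\pi\sum_{i=1}^n f\big(\lambda_i(A)\lambda_{\pi(i)}(B)\big).
\end{equation}
\item Inequality~\eqref{ineq:perm} holds for all positive definite $A,B\in\RR^{2\times2}$.
\item For every $c\in\RR$, the function $\psi_c(t)=\varphi(c+t)+\varphi(c-t)$ is quasi-convex on $[0,\infty)$.
\end{enumerate}
\end{thm}

If we ask for bounds on both sides, as in Theorem~\ref{thm:Yue}, exactly one family appears besides the monotone ones. It contains $1/(1+s)$, $\arctan s$, $s-1/s$ and $(\log s)^3$.

\begin{thm}\label{thm:both}
Let $f:\RR_{++}\to\RR$ be continuous. The inequalities
\[
\min_\pi\sum_{i=1}^n f\big(\lambda_i(A)\lambda_{\pi(i)}(B)\big)\le\Tr f(B^\half AB^\half)\le\max_\pi\sum_{i=1}^n f\big(\lambda_i(A)\lambda_{\pi(i)}(B)\big)
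\]
hold for every $n$ and all positive definite $A,B\in\RR^{n\times n}$ if and only if
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\varphi$ is convex or concave on $\RR$, or
\item for some $c_0\in\RR$, the function $\psi_{c_0}$ is constant and $\varphi$ is convex or concave on $[c_0,\infty)$.
\end{enumerate}
\end{thm}

Most earlier work concerns $\Tr\varphi(X+Y)$ for symmetric or Hermitian $X,Y$. That problem has the same optimal value as~\eqref{opt}, because the logarithms of the possible spectra of a product are the possible spectra of a sum; see Klyachko~\cite{Kly} and, for real matrices,~\cite{AMW}. Our proofs do not use this equivalence. Convex and concave $\varphi$ are covered by classical majorization~\cite[Section III.4]{Bhatia}, and commutation principles for strictly Schur-convex objectives are developed in~\cite{MRS}. Fiedler~\cite{Fiedler} bounded $\det(X+Y)$ by its extreme values over permutations, and Drury~\cite{Drury92} showed that the characteristic polynomial of $X+Y$ is a convex combination of those of the commuting arrangements. Recently, Kumar and Meka~\cite[Theorem 9]{KM} bounded $\Tr\varphi(X+Y)$ by $\sum_{i,j}W_{ij}\,\varphi(\lambda_i(X)+\lambda_j(Y))$, with $W$ doubly stochastic, whenever $\varphi''$ is convex. By Birkhoff's theorem, this gives~\eqref{ineq:perm} for such $\varphi$. Condition~(c) admits functions outside all three classes (convex $\varphi$, concave $\varphi$ and convex $\varphi''$), for example $|x|^q$ with $0<q<1$.

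The closest earlier work appears to be Drury's paper~\cite{Drury04} on maximizing traces of matrix functions. We were unable to consult its text, so Theorems~\ref{thm:one} and~\ref{thm:both} may overlap with it. We know of no precursor of Theorems~\ref{thm:index} and~\ref{thm:sharp} in the range $\kappa(f)\ge2$. As for the method, the idea that extreme spectra come from reducible pairs goes back to Horn~\cite{Horn62}, and the commutator computation in Lemma~\ref{lem:open} is adapted from~\cite{Yue}. The bound on the block size comes from adding a second-order condition and removing its degenerate cases by Sard's theorem.

Section~\ref{sec:prelim} collects the auxiliary results. Section~\ref{sec:main} proves Theorems~\ref{thm:index}--\ref{thm:both} and then treats rectangular matrices and products of three matrices. Section~\ref{sec:app} contains applications to resolvent powers, Schatten quasi-norms and Alpha-Beta log-determinant divergences.

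\subsection{Notation}
We write $\RR_+=[0,\infty)$ and $\RR_{++}=(0,\infty)$. The symbols $\Sym_n$, $\PP_n$ and $\OO_n$ stand for the real $n\times n$ symmetric, positive definite and orthogonal matrices. Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are listed in descending order, with $\sigma_i(X)=0$ for $i>\Rank(X)$. The letter $\pi$ always denotes a permutation of $\{1,\dots,n\}$. For $A,B\in\PP_n$ and $z\in\RR^n$, we set
\[
z(A,B)=\big(\log\lambda_i(B^\half AB^\half)\big)_{i=1}^n,\qquad \Phi(z)=\sum_{i=1}^n\varphi(z_i),\qquad H(z)=\Big\{w\in\RR^n:\sum_iw_i=\sum_iz_i\Big\}.
\]
The objective of~\eqref{opt} is thus $\Phi(z(UAU^\top,B))$. The entries of $z(UAU^\top,B)$ sum to $\log\det(AB)$ for every $U\in\OO_n$.

\section{Auxiliary Results}\label{sec:prelim}

We shall use Ostrowski's theorem, and the interlacing theorem for rank-one perturbations together with its converse.

\begin{prop}[{\cite[Sections 4.3 and 4.5]{HJ}}]\label{prop:classical}
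\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $A,B\in\PP_n$, then $\lambda_n(B)\lambda_i(A)\le\lambda_i(B^\half AB^\half)\le\lambda_1(B)\lambda_i(A)$ for all $i$.
\item Let $D\in\Sym_k$ and $u\in\RR^k$. There is $X\in\Sym_k$ with eigenvalues $u_1,\dots,u_k$ and $\Rank(X-D)\le1$ if and only if $u$ and $\lambda(D)$ interlace.
\end{enumerate}
\end{prop}

Three lemmas are needed in addition. The first says that near an irreducible pair, the determinant is the only constraint on the spectrum. Repeated eigenvalues are allowed.

\begin{lem}\label{lem:open}
Let $A,B\in\PP_n$ form an irreducible pair, let $z=z(A,B)$, and let $\mathcal U$ be a neighborhood of $I_n$ in $\OO_n$. Then every $w\in H(z)$ sufficiently close to $z$ is a rearrangement of $z(UAU^\top,B)$ for some $U\in\mathcal U$.
\end{lem}

\begin{proof}
Let $C=B^\half AB^\half$. The set $\mathcal M=\{X\in\PP_n:\det X=\det C\}$ is a smooth hypersurface in $\Sym_n$. Consider the map
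\[
\Gamma:\OO_n\times\OO_n\to\mathcal M,\qquad\Gamma(U,V)=VB^\half UAU^\top B^\half V^\top .
\]
Its derivative at $(I_n,I_n)$ sends a pair $(K,L)$ of skew-symmetric matrices to
\[
B^\half(KA-AK)B^\half+LC-CL .
\]
Let $Y\in\Sym_n$ be orthogonal to all these matrices in the trace inner product. Taking $K=0$ gives $\Tr(L(CY-YC))=0$ for all skew-symmetric $L$. Since $CY-YC$ is itself skew-symmetric, $CY=YC$. Taking $L=0$ gives, in the same way,
\[
AB^\half YB^\half=B^\half YB^\half A .
\]
Multiplying by $B^\half$ on the left and on the right, we get $CYB=BYC$. Hence the symmetric matrix $Z=CY=YC$ commutes with $B$ and $C$, and therefore with $A=B^{-\half}CB^{-\half}$. Its eigenspaces are invariant under $A$ and $B$, so irreducibility makes $Z$ a scalar matrix. In other words, $Y$ is a multiple of $C^{-1}$.

The range of the derivative thus has codimension at most one in $\Sym_n$, so it is the whole tangent space of $\mathcal M$ at $C$. By the submersion theorem, $\Gamma(\mathcal U\times\OO_n)$ contains a neighborhood of $C$ in $\mathcal M$. Write $C=Q\Diag(e^{z_1},\dots,e^{z_n})Q^\top$ with $Q\in\OO_n$. This neighborhood contains $Q\Diag(e^{w_1},\dots,e^{w_n})Q^\top$ for all $w\in H(z)$ close to $z$, which proves the lemma.
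\end{proof}

The second lemma describes the case $n=2$.

\begin{lem}\label{lem:two}
Let $A,B\in\PP_2$ have eigenvalues $e^{\alpha_0\pm\alpha}$ and $e^{\beta_0\pm\beta}$, where $\alpha,\beta\ge0$, and put $c=\alpha_0+\beta_0$. Then
\[
\{z(UAU^\top,B):U\in\OO_2\}=\{(c+t,c-t):|\alpha-\beta|\le t\le\alpha+\beta\}.
\]
The two endpoints correspond to the two ways of pairing the eigenvalues of $A$ and $B$.
\end{lem}

\begin{proof}
The determinant shows that $z(UAU^\top,B)=(c+t,c-t)$ for some $t\ge0$. Let $\omega$ be the angle between leading eigenvectors of $UAU^\top$ and $B$. Computing $\Tr(UAU^\top B)$ gives
\[
\cosh t=\cos^2\!\omega\,\cosh(\alpha+\beta)+\sin^2\!\omega\,\cosh(\alpha-\beta).
\]
Since $\omega$ is arbitrary, the claim follows.
\end{proof}

The third lemma concerns vectors only. It is the source of the quantity $\rho(f)$.

\begin{lem}\label{lem:vector}
Let $f$ be regular, and let $\varphi'$ be injective on $\{\varphi''<0\}$. There is a Lebesgue null set $E\subset\RR$ with the following property. Suppose that $k\ge2$, that $z\in\RR^k$ is a local maximizer of $\Phi$ on $H(z)$, that the entries of $z$ are not all equal, and that $\sum_iz_i\notin E$. Then $k-1$ entries of $z$ coincide, and $k-1<\rho(f)$.
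\end{lem}

\begin{proof}
We first construct $E$. A point of a level set of $\varphi'$ is either a zero of $\varphi''$ or isolated in that level set. Hence all level sets of $\varphi'$ are countable, and so is
\[
\mathcal C=\{x:\varphi'(x)=\varphi'(x_0)\text{ for some zero }x_0\text{ of }\varphi''\}.
\]
Let $E_0$ be the countable set of finite sums of elements of $\mathcal C$, with repetitions allowed. For an integer $j\ge1$, let
\[
E_j=\{x+jy:\ \varphi'(x)=\varphi'(y),\ \ \varphi''(y)\ne0,\ \ j\varphi''(x)+\varphi''(y)=0\}.
\]
By the implicit function theorem, the set $\{(x,y):\varphi'(x)=\varphi'(y),\ \varphi''(y)\ne0\}$ is a union of countably many graphs $y=\eta(x)$ of $C^1$ functions on open intervals, with $\eta'(x)=\varphi''(x)/\varphi''(\eta(x))$. Every point of $E_j$ is a critical value of one of the functions $x\mapsto x+j\eta(x)$. By Sard's theorem for $C^1$ functions of one variable, $E_j$ is a null set. We take $E=\bigcup_{j\ge0}E_j$.

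Now let $z$ be as in the statement. The first- and second-order optimality conditions are
\begin{equation}\label{eq:optimality}
\varphi'(z_1)=\dots=\varphi'(z_k)\qquad\text{and}\qquad\sum_{i=1}^k\varphi''(z_i)h_i^2\le0\quad\text{whenever }\sum_{i=1}^kh_i=0 .
\end{equation}
No entry of $z$ is a zero of $\varphi''$, for otherwise all entries would lie in $\mathcal C$ and their sum in $E_0$. Also,~\eqref{eq:optimality} gives $\varphi''(z_i)+\varphi''(z_j)\le0$ for $i\ne j$, so $\varphi''(z_i)>0$ for at most one index $i$. The entries at which $\varphi''$ is negative are equal to each other, by the injectivity assumption. As the entries are not all equal, after reordering we have
\[
z=(x,y,\dots,y),\qquad\varphi''(y)<0<\varphi''(x).
\]
The choice $h=(k-1,-1,\dots,-1)$ in~\eqref{eq:optimality} yields $(k-1)\varphi''(x)+\varphi''(y)\le0$. Equality would put $\sum_iz_i$ in $E_{k-1}$. Therefore $k-1<|\varphi''(y)|/\varphi''(x)\le\rho(f)$.
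\end{proof}

\section{Main Results}\label{sec:main}

We call a pair $A,B\in\PP_k$ \emph{elementary} if at least $k-1$ eigenvalues of $B^\half AB^\half$ coincide. Equivalently, $\Rank(A-rB^{-1})\le1$ for some $r>0$. Theorems~\ref{thm:index} and~\ref{thm:sharp} both rest on the following description of the maximizers.

\begin{prop}\label{prop:structure}
Let $f$ be regular, let $\varphi'$ be injective on $\{\varphi''<0\}$, and put $d^*=\max\{1,\lceil\rho(f)\rceil\}$, which may be infinite. Let $A,B\in\PP_n$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For almost every $\tau\in\RR$, the following holds. If $U$ is a local maximizer of~\eqref{opt} with $A$ replaced by $e^\tau A$, then every irreducible block of $(e^\tau UAU^\top,B)$ is elementary and has size at most $d^*$.
\item Problem~\eqref{opt} has a maximizer $U$ such that $(UAU^\top,B)$ is an orthogonal direct sum of elementary pairs of size at most $d^*$.
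\end{enumerate}
\end{prop}

\begin{proof}
(i) Let $E$ be the null set of Lemma~\ref{lem:vector}. For almost every $\tau$, none of the finitely many numbers
\begin{equation}\label{eq:sums}
|I|\,\tau+\sum_{i\in I}\log\lambda_i(A)+\sum_{j\in J}\log\lambda_j(B),\qquad|I|=|J|\ge1,
\end{equation}
belongs to $E$. Fix such a $\tau$, a local maximizer $U$, and an irreducible block $(A',B')$ of size $k$. There is nothing to prove if $k=1$, so let $k\ge2$ and $z=z(A',B')$.

The objective is a sum over the blocks, and one block can be rotated without changing the others. Hence $I_k$ is a local maximizer of~\eqref{opt} for $(A',B')$. By Lemma~\ref{lem:open}, $z$ is a local maximizer of $\Phi$ on $H(z)$. Its entries are not all equal, since otherwise $A'$ would be a multiple of $(B')^{-1}$ and the block would be reducible. Their sum $\log\det(A'B')$ is one of the numbers~\eqref{eq:sums}. Lemma~\ref{lem:vector} now shows that the block is elementary and that $k-1<\rho(f)$. In particular, $k\le d^*$.

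(ii) Choose $\tau_m\to0$ as in~(i), and let $U_m$ be a global maximizer for $(e^{\tau_m}A,B)$. Let $Q_m\in\OO_n$ bring $(e^{\tau_m}U_mAU_m^\top,B)$ to block diagonal form with irreducible blocks. After passing to a subsequence, the list of block sizes does not depend on $m$, and $U_m\to U$ and $Q_m\to Q$. The objective is jointly continuous in $(\tau,U)$, so $U$ is a maximizer for $(A,B)$. The matrix $Q$ block diagonalizes $(UAU^\top,B)$ with the same block sizes. The limiting blocks are elementary by the continuity of eigenvalues.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:index}]
Let $d^*=\max\{1,\lceil\rho(f)\rceil\}$. If $\varphi'$ takes the same value at two distinct points of $\{\varphi''<0\}$, then $\rho(f)=\infty$ and $\kappa(f)\le d^*$ is trivial. Otherwise, $\kappa(f)\le d^*$ follows from Proposition~\ref{prop:structure}(ii).

It remains to show that for each integer $1\le d<d^*$ there are $A,B\in\PP_{d+1}$ whose optimal pairs are all irreducible. This gives both $\kappa(f)\ge d^*$ and the last assertion. Since $d<\rho(f)$, there are $x\ne y$ with
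\[
\varphi'(x)=\varphi'(y),\qquad\varphi''(y)<0,\qquad d\varphi''(x)+\varphi''(y)<0 .
\]
The vector $z^*=(x,y,\dots,y)\in\RR^{d+1}$ is a critical point of $\Phi$ on $H(z^*)$. Let $h=(h_0,\dots,h_d)\ne0$ have sum zero, so that $\sum_{i\ge1}h_i^2\ge h_0^2/d$. If $h_0\ne0$, then
\[
\varphi''(x)h_0^2+\varphi''(y)\sum_{i\ge1}h_i^2\le\Big(\varphi''(x)+\frac{\varphi''(y)}d\Big)h_0^2<0 .
\]
If $h_0=0$, the left-hand side is negative because $\varphi''(y)<0$. Thus $z^*$ is a strict local maximizer: there is $\delta>0$ such that
\begin{equation}\label{eq:strict}
\Phi(w)<\Phi(z^*)\qquad\text{for all }w\in H(z^*)\text{ with }0<\|w-z^*\|_\infty\le\delta .
\end{equation}

Let $v\in\RR^{d+1}$ be a unit vector without zero entries, and let $B$ be diagonal with distinct diagonal entries in $[1,e^\delta]$. Define
\[
C=e^yI_{d+1}+(e^x-e^y)vv^\top,\qquad A=B^{-\half}CB^{-\half}.
\]
Then $z(A,B)$ is a rearrangement of $z^*$. Two applications of Proposition~\ref{prop:classical}(i) give
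\[
e^{-\delta}\lambda_i(C)\le\lambda_i\big(B^\half UAU^\top B^\half\big)\le e^\delta\lambda_i(C)\qquad\text{for all $i$ and all }U\in\OO_{d+1}.
\]
By~\eqref{eq:strict} and the symmetry of $\Phi$, it follows that at every maximizer $U$ the matrix $B^\half UAU^\top B^\half$ has the eigenvalues $e^x,e^y,\dots,e^y$.

Suppose that $(UAU^\top,B)$ is reducible for such a $U$. Then $\RR^{d+1}$ is an orthogonal sum of two non-zero common invariant subspaces. The simple eigenvalue $e^x$ occurs in only one of them, so $UAU^\top=e^yB^{-1}$ on the other. Consequently, $A$ shares an eigenvalue with the diagonal matrix $D=e^yB^{-1}$. However, $A=D+(e^x-e^y)uu^\top$ with $u=B^{-\half}v$, and hence for every $j$,
\[
\det(A-D_{jj}I_{d+1})=(e^x-e^y)\,u_j^2\prod_{i\ne j}(D_{ii}-D_{jj})\ne0 .
\]
This contradiction shows that every optimal pair is irreducible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
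If $\kappa(f)<\infty$, then $\rho(f)<\infty$ by Theorem~\ref{thm:index}, and the injectivity assumption follows from~\eqref{def:rho}.

Fix $a,b\in\RR^k_{++}$ and a matrix $B'\in\PP_k$ with eigenvalues $b$. By Proposition~\ref{prop:classical}(ii), there is $A'\in\PP_k$ with eigenvalues $a$ and $\Rank(A'-r(B')^{-1})\le1$ exactly when $a$ and $(r/b_1,\dots,r/b_k)$ interlace. In that case $k-1$ eigenvalues of $(B')^\half A'(B')^\half$ equal $r$, and the determinant shows that the remaining one is $r^{1-k}\prod_ia_ib_i$. Therefore $M_f(a,b)$ is the largest value of the objective over elementary pairs with eigenvalues $a$ and $b$.

It follows that the right-hand side of~\eqref{ineq:sharp} is the largest value of the objective in~\eqref{opt} over direct sums of elementary pairs of size at most $\kappa(f)$. By Proposition~\ref{prop:structure}(ii) and Theorem~\ref{thm:index}, this is the optimal value of~\eqref{opt}.
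\end{proof}

For continuous $f$ there are no optimality conditions to use. Instead, we move two eigenvalues until the boundary of the feasible set is reached.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Clearly (a) implies (b). To deduce (c) from (b), let $c\in\RR$ and $0\le t_1\le t\le t_2$. Apply Lemma~\ref{lem:two} with $\alpha_0=c$, $\beta_0=0$, $\alpha=(t_2+t_1)/2$ and $\beta=(t_2-t_1)/2$. It provides a pair for which~\eqref{ineq:perm} reads $\psi_c(t)\le\max\{\psi_c(t_1),\psi_c(t_2)\}$.

We now assume (c) and prove (a) by induction on $n$. The case $n=1$ is trivial, so let $n\ge2$. It suffices to find a maximizer $U$ of~\eqref{opt} for which $(UAU^\top,B)$ is reducible. Indeed, the induction hypothesis applied to the two summands then bounds the optimal value by a permutation sum.

Suppose that there is no such maximizer. Let $\mathcal Z$ be the set of all rearrangements of the vectors $z(UAU^\top,B)$, $U\in\OO_n$. It is a compact, permutation-invariant subset of the hyperplane $H=H(z(A,B))$. By Lemma~\ref{lem:open}, every maximizer of $\Phi$ on $\mathcal Z$ is an interior point of $\mathcal Z$ relative to $H$.

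Among these maximizers, choose $z$ of least Euclidean norm. Its entries are not all equal, because such a vector comes from a commuting pair. Write two distinct entries as $c+t_0$ and $c-t_0$ with $t_0>0$, and let $\zeta(t)$ be the vector obtained from $z$ by replacing them with $c+t$ and $c-t$. Let $[t_1,t_2]$ be the connected component of the compact set $\{t\ge0:\zeta(t)\in\mathcal Z\}$ that contains $t_0$.

The function $\Phi(\zeta(t))$ differs from $\psi_c(t)$ by a constant. By (c), at least one of $\zeta(t_1)$ and $\zeta(t_2)$ is therefore a maximizer. But $\zeta(t_2)$ is not an interior point of $\mathcal Z$, and neither is $\zeta(t_1)$ if $t_1>0$. If $t_1=0$, then $\zeta(t_1)$ has smaller norm than $z$. Each case is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:both}]
A function $\psi$ on an interval is monotone if and only if both $\psi$ and $-\psi$ are quasi-convex. By Theorem~\ref{thm:one} for $f$ and $-f$, the two-sided inequality thus holds if and only if every $\psi_c$ is monotone on $[0,\infty)$.

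Suppose that this is the case. Let $J_+$ and $J_-$ be the sets of those $c$ for which $\psi_c$ is non-decreasing and non-increasing, respectively. These sets are closed and cover $\RR$. For $c\in J_+$ we have $\varphi(c+t)+\varphi(c-t)\ge2\varphi(c)$ for all $t$. Hence $\varphi$ is convex on any interval contained in $J_+$, and likewise concave on any interval contained in $J_-$. The set $J_+\cap J_-$ consists of the points $c$ for which $\psi_c$ is constant. We distinguish three cases.
\begin{itemize}
\item If $J_+\cap J_-$ is empty, then one of the two sets is $\RR$ by connectedness, and (i) holds.
\item If $J_+\cap J_-=\{c_0\}$, then $(c_0,\infty)$ lies in one of the two sets by connectedness, and (ii) holds.
\item If $J_+\cap J_-$ contains points $c_0<c_1$, then $\varphi(2c_i-x)=2\varphi(c_i)-\varphi(x)$ for $i=0,1$ and all $x$. It follows that $\varphi(x+2c_1-2c_0)-\varphi(x)$ is constant. Each $\psi_c$ is then periodic and monotone, hence constant. So $J_+=\RR$, and (i) holds.
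\end{itemize}

Conversely, under (i) each $\psi_c$ is even and either convex or concave, so it is monotone on $[0,\infty)$. Under (ii), we may translate $\varphi$, add a constant and change its sign so that it is odd and convex on $[0,\infty)$. Let $c\ge0$. Convexity makes $\psi_c$ non-decreasing on $[0,c]$. For $t\ge c$ we have $\psi_c(t)=\varphi(t+c)-\varphi(t-c)$. This is the increment of a convex function over an interval of fixed length, so it is non-decreasing as well. Finally, $\psi_{-c}=-\psi_c$.
\end{proof}

Inequality~\eqref{ineq:perm} carries over to singular values by the substitution used in~\cite{Yue}.

\begin{coro}\label{coro:rect}
Let $f:\RR_+\to\RR$ be continuous and satisfy condition~\textup{(c)} of Theorem~\ref{thm:one}. Then, for all $X,Y\in\RR^{n\times k}$,
\[
\sum_{i=1}^nf\big(\sigma_i(X^\top Y)\big)\le\max_\pi\sum_{i=1}^nf\big(\sigma_i(X)\sigma_{\pi(i)}(Y)\big).
\]
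\end{coro}

\begin{proof}
The function $g(s)=f(\sqrt s)$ also satisfies (c), because $g(e^x)=\varphi(x/2)$. Apply~\eqref{ineq:perm} to $g$ with $A=XX^\top+\epsilon I_n$ and $B=YY^\top+\epsilon I_n$, and let $\epsilon\searrow0$. The claim follows because the eigenvalues of $XX^\top YY^\top$ are $\sigma_i^2(X^\top Y)$, $i=1,\dots,n$.
\end{proof}

The additional functions admitted by Theorem~\ref{thm:one} are special to two factors. For three factors, the hypothesis of Theorem~\ref{thm:Yue} is, apart from differentiability, necessary as well as sufficient.

\begin{prop}\label{prop:three}
Let $f:\RR_{++}\to\RR$ be continuous. The inequality
\[
\sum_{i=1}^nf\big(\sigma_i(A_1A_2A_3)\big)\le\max_{\pi,\pi'}\sum_{i=1}^nf\big(\lambda_i(A_1)\lambda_{\pi(i)}(A_2)\lambda_{\pi'(i)}(A_3)\big)
\]
holds for every $n$ and all $A_1,A_2,A_3\in\PP_n$ if and only if $\varphi$ is convex.
\end{prop}

\begin{proof}
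Sufficiency is classical: the vector $\log\sigma(A_1A_2A_3)$ is majorized by $\sum_j\log\lambda(A_j)$, see~\cite[Section III.4]{Bhatia}.

Suppose that $\varphi$ is not convex. Then there are an affine function $\ell$ and a compact interval such that $\varphi-\ell$ vanishes at the endpoints and has a positive maximum on the interval. Let $c$ be the smallest point at which this maximum is attained. Then $\psi_c(t)<2\varphi(c)$ for all small $t>0$, say for $0<t\le3\epsilon$.

By Lemma~\ref{lem:two}, applied to the squares of the matrices, there are $P_1,P_2\in\PP_2$ with eigenvalues $e^{\pm\epsilon}$ such that $P_1P_2$ has singular values $e^{\pm\epsilon}$. Write $P_1P_2=QP$ with $Q\in\OO_2$ and $P\in\PP_2$, and take $A_1=e^cP_1$, $A_2=P_2$ and $A_3=P^{-1}$. Then $A_1A_2A_3=e^cQ$. The left-hand side of the inequality is $2\varphi(c)$, whereas the right-hand side is $\max\{\psi_c(\epsilon),\psi_c(3\epsilon)\}<2\varphi(c)$.
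\end{proof}

\section{Applications}\label{sec:app}

\subsection{Resolvent Powers}

The quantity $\Tr(I_n+AB)^{-1}$ is the minimum mean squared error in estimating a standard Gaussian vector $\xi$ from $A^\half\xi$ plus independent Gaussian noise of covariance $B^{-1}$. By Theorem~\ref{thm:both}, both of its extreme values over~\eqref{opt} are attained at permutations. No other positive power of the resolvent has this property.

\begin{coro}\label{coro:resolvent}
Let $p>0$ and $f(s)=(1+s)^{-p}$. Then $\kappa(f)=\lceil1/p\rceil$ and $\kappa(-f)=\lceil p\rceil$. In particular, Theorem~\ref{thm:sharp} gives the sharp upper and lower bounds for $\Tr(I_n+AB)^{-p}$ in terms of $\lambda(A)$ and $\lambda(B)$.
\end{coro}

\begin{proof}
In terms of the variable $u=1/(1+e^x)\in(0,1)$,
\[
\varphi'(x)=-p\,u^p(1-u),\qquad\varphi''(x)=\varphi'(x)\big((p+1)u-p\big).
\]
The function $u^p(1-u)$ increases strictly up to $p/(p+1)$ and decreases strictly afterwards. Two distinct points with equal values of $\varphi'$ therefore correspond to $u_1<p/(p+1)<u_2$, and $\varphi''$ is positive at $u_1$ and negative at $u_2$. These pairs are parametrized by $\theta=u_1/u_2\in(0,1)$ through $u_2=(1-\theta^p)/(1-\theta^{p+1})$. The ratio of $|\varphi''|$ at $u_2$ to $\varphi''$ at $u_1$ is
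\[
R(\theta)=\frac{(p+1)u_2-p}{p-(p+1)u_1}=\frac{1-(p+1)\theta^p+p\theta^{p+1}}{p-(p+1)\theta+\theta^{p+1}}=\frac{\int_\theta^1w^{p-1}(1-w)\,dw}{\int_\theta^1w^{p-1}(w-\theta)\,dw}.
\]
Thus $\rho(f)=\sup R$ and $\rho(-f)=\sup(1/R)$. Note that $R(\theta)\to1/p$ as $\theta\searrow0$.

The substitution $w=\theta+(1-\theta)t$ gives $R(\theta)=(1-m)/m$, where $m$ is the mean of the probability density on $(0,1)$ proportional to $h(t)=(\theta+(1-\theta)t)^{p-1}$. If $p\ge1$, then $h(t)$ is non-decreasing and $h(t)/t^{p-1}$ is non-increasing. Chebyshev's integral inequality for the measures $dt$ and $pt^{p-1}dt$ then yields $\frac12\le m\le\frac p{p+1}$. If $p\le1$, both inequalities are reversed. In either case $R(\theta)$ lies between $1$ and $1/p$. Hence
\[
\max\{1,\rho(f)\}=\max\{1,1/p\}\qquad\text{and}\qquad\max\{1,\rho(-f)\}=\max\{1,p\},
\]
and Theorem~\ref{thm:index} gives the result.
\end{proof}

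The index can also be infinite. To minimize $\Tr e^{-AB}$, take $f(s)=-e^{-s}$. With $s=e^x$, we have $\varphi'(x)=se^{-s}$ and $\varphi''(x)=(1-s)\varphi'(x)$. Each $s_2>1$ has a partner $s_1<1$ with the same value of $\varphi'$, and the ratio $(s_2-1)/(1-s_1)$ is unbounded. Hence $\kappa(f)=\infty$, and irreducible optimal pairs occur in every dimension. Theorem~\ref{thm:sharp} nevertheless applies, since $se^{-s}$ is injective for $s>1$.

\subsection{Schatten Quasi-Norms and Affine-Invariant Geometry}

For $q>0$, let $\|X\|_q^q=\sum_i\sigma_i^q(X)$ and $d_q(A,B)=\|\Log(B^{-\half}AB^{-\half})\|_q$, where $\Log$ is the matrix logarithm. Eigenvalue bounds for $d_q$ are obtained in~\cite[Corollary 2]{Yue} when $q\ge1$. For $q<1$, the function $|x|^q$ is neither convex nor concave, but an upper bound by permutations survives.

\begin{coro}\label{coro:quasi}
Let $0<q<1$. For all $A,B\in\PP_n$ and $X,Y\in\Sym_n$,
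\begin{align*}
d_q^q(A,B)&\le\max_\pi\sum_{i=1}^n\big|\log\lambda_i(A)-\log\lambda_{\pi(i)}(B)\big|^q,\\
\|X-Y\|_q^q&\le\max_\pi\sum_{i=1}^n\big|\lambda_i(X)-\lambda_{\pi(i)}(Y)\big|^q .
\end{align*}
\end{coro}

\begin{proof}
Let $\varphi(x)=|x|^q$. The function $\psi_c(t)=|c+t|^q+|c-t|^q$ is decreasing on $[0,|c|]$ by concavity and increasing on $[|c|,\infty)$, so it is quasi-convex. Theorem~\ref{thm:one} for the pair $(A,B^{-1})$ gives the first inequality. For the second, take $A=e^{\epsilon X}$ and $B=e^{\epsilon Y}$, divide by $\epsilon^q$, and use that $\epsilon^{-1}\Log(e^{-\epsilon Y/2}e^{\epsilon X}e^{-\epsilon Y/2})\to X-Y$ as $\epsilon\searrow0$.
\end{proof}

Unlike for $q\ge1$, the reversed order need not be the maximizing one: for $\lambda(X)=(3,2)$ and $\lambda(Y)=(1,0)$, we have $2\cdot2^q>3^q+1$. The corresponding lower bound for $d_q$ is false for every $q<1$, by Theorem~\ref{thm:both}.

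\subsection{Asymmetry of Alpha-Beta Log-Determinant Divergences}

For $\alpha,\beta>0$, the Alpha-Beta log-determinant divergence~\cite{CCA} can be written as
\[
D_{\alpha,\beta}(A\|B)=\sum_{i=1}^ng\big(\log\lambda_i(B^{-\half}AB^{-\half})\big),\qquad g(x)=\frac1{\alpha\beta}\log\frac{\alpha e^{\beta x}+\beta e^{-\alpha x}}{\alpha+\beta}.
\]
The limiting cases are $g(x)=(e^{\beta x}-\beta x-1)/\beta^2$ for $\alpha=0$ and $g(x)=(e^{-\alpha x}+\alpha x-1)/\alpha^2$ for $\beta=0$. In particular, $D_{0,1}$ is twice the Kullback-Leibler divergence between centered Gaussian distributions. The divergences themselves fall under Theorem~\ref{thm:Yue}. The change caused by exchanging their arguments falls under case~(ii) of Theorem~\ref{thm:both}.

\begin{coro}\label{coro:AB}
Let $\alpha,\beta\ge0$ with $\alpha+\beta>0$, and put $\Delta(x)=g(x)-g(-x)$. For all $A,B\in\PP_n$,
\[
\min_\pi\sum_{i=1}^n\Delta\Big(\log\frac{\lambda_i(A)}{\lambda_{\pi(i)}(B)}\Big)\le D_{\alpha,\beta}(A\|B)-D_{\alpha,\beta}(B\|A)\le\max_\pi\sum_{i=1}^n\Delta\Big(\log\frac{\lambda_i(A)}{\lambda_{\pi(i)}(B)}\Big).
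\]
\end{coro}

\begin{proof}
The eigenvalues of $A^{-\half}BA^{-\half}$ are the reciprocals of those of $B^{-\half}AB^{-\half}$. The middle term is therefore $\Phi(z(A,B^{-1}))$ for the odd function $\varphi=\Delta$. With $w=(\alpha+\beta)x/2$, differentiation gives in all cases
\[
g''(x)=\frac{(\alpha+\beta)^2}{(\alpha e^w+\beta e^{-w})^2}.
\]
Since $(\alpha e^{-w}+\beta e^{w})-(\alpha e^w+\beta e^{-w})=2(\beta-\alpha)\sinh w$, the function $\Delta''(x)=g''(x)-g''(-x)$ has the sign of $\beta-\alpha$ for all $x>0$. Hence case~(ii) of Theorem~\ref{thm:both} applies with $c_0=0$.
\end{proof}

\section{Conclusion}

We have shown that, for regular $f$, the failure of commutativity in the matrix rearrangement problem is controlled by the single number $\rho(f)$. It compares the rates, on a logarithmic scale, at which $sf'(s)$ falls and rises through a common value. This number determines the size of the optimal blocks independently of the dimension, and when it is finite the optimal value is given by an explicit rearrangement formula. For $\kappa(f)=1$, evaluating that formula is an assignment problem. We do not know whether it can be evaluated in polynomial time when $2\le\kappa(f)<\infty$; minimizing $\Tr(I_n+AB)^{-2}$ is a first test case.

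\end{document}
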